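# Mutual information for a band-limited nonlinear channel with Gaussian input at large SNR and large dispersion: summation of all orders in nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the channel governed by the nonlinear Schrödinger equation with additive Gaussian noise. The field is confined to the signal band along the whole fiber, and the input is Gaussian with a flat spectrum. The signal-to-noise ratio (SNR) is sent to infinity first, and the number of modes afterwards. For large dimensionless dispersion $\tilde\beta$ we find the loss of mutual information to all orders in the dimensionless nonlinearity $\tilde\gamma$, with a rigorous error bound in the region $\tilde\gamma^2\le\tilde\beta/\log^{12}\tilde\beta$. The corrections beyond the first one sum to an integral of an explicit Fredholm determinant. In this region the loss per mode equals $\frac{4\pi\tilde\gamma^2}{3\tilde\beta}\big[\log\frac{\tilde\beta}{1+\tilde\gamma^2}+O(1)\big]$.

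## I. Introduction

A Hamiltonian evolution preserves entropy and loses no information about the initial field $X$. When noise is injected along the way, the information retained by the final field $Y$ is measured by the mutual information
$$I=H[Y]-H[Y|X],$$
where $H$ is the differential entropy. A linear channel with $M$ complex modes and Gaussian input has $I=M\log(1+\mathrm{SNR})$ [1]. In an optical fiber the Kerr effect couples the noise to the signal [2]. Shannon's expression remains an upper bound [3], and the problem is to determine the loss caused by this coupling.

Terekhov, Reznichenko and Turitsyn [4] treated the problem by path integrals. For Gaussian input and large SNR they obtained
$$\frac IM=\log\mathrm{SNR}-\frac{\tilde\gamma^2}{3}g(\tilde\beta)+O(\tilde\gamma^4).\tag{1}$$
Here $\tilde\gamma$ and $\tilde\beta$ are the dimensionless nonlinearity and dispersion, and $g$ decays as $\log\tilde\beta/\tilde\beta$. They suggested that at large dispersion the expansion is governed by $\tilde\gamma^2g$, so that Eq. (1) could be used for $\tilde\gamma\gtrsim1$. They estimated the next correction as $(\tilde\gamma^2g)^2$.

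For arbitrary nonlinearity, a lower bound based on Jensen's inequality was analyzed at large dispersion in Ref. [5]. The optimal input at small nonlinearity was found in Ref. [6], where $\tilde\gamma/\tilde\beta^{1/2}$ was proposed as the effective parameter. Results for arbitrary nonlinearity are available at zero or small dispersion [7, 8]. Ref. [9] expresses the weak-noise spectral efficiency through scattering data and evaluates it numerically. Ref. [10] bounds the capacity of the split-step model at high power and fixed dimension. To our knowledge, the loss at large dispersion has not been determined analytically beyond the order $\tilde\gamma^2$.

Here we determine it for the band-limited channel with Gaussian input, in the limit $\mathrm{SNR}\to\infty$ followed by $M\to\infty$. The result holds for large $\tilde\beta$ and $\tilde\gamma^2\le\tilde\beta/\log^{12}\tilde\beta$. Up to logarithms, this is the whole region in which $\tilde\gamma^2g$ is small. The suggestion of Ref. [4] turns out to be partly right for this channel. At fixed $\tilde\gamma$ the first correction does dominate, but the remainder is of order $1/\tilde\beta$ and thus much larger than $(\tilde\gamma^2g)^2$. When $\tilde\gamma$ grows as a power of $\tilde\beta$, the remainder is comparable with the first correction.

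Section II describes the channel. Section III gives an exact representation of the loss. The main results and their region of applicability are presented in Section IV. The longer proofs are given in the Supplementary Materials, which follow the Conclusion.

## II. Channel model and propagation of weak noise

The field in a fiber of length $L$ obeys
$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\tag{2}$$
where $\eta$ is white Gaussian noise with power $Q$ per unit length and frequency. The input has bandwidth $W$, spectral power density $P$ and average power $P_{ave}=PW/2\pi$. We use the parameters
$$\tilde\gamma=\gamma LP_{ave},\qquad\tilde\beta=|\beta|LW^2,\qquad\epsilon=\tilde\gamma^2/\tilde\beta,\qquad\sigma^{-2}=\mathrm{SNR}=P/(QL).$$
The formulas are written for $\beta>0$. The opposite sign reverses the dispersive phases and changes none of the estimates or results.

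We take $\psi$ periodic in $t$ with period $2\pi M/W$ and project Eq. (2) onto the signal band. In the notation of Ref. [4] this is the case $W'=\widetilde W=W$. That paper starts from a wider noise band and passes to the in-band modes by a factorization argument. We neither use nor prove that reduction, and take the in-band equation as the definition of the channel.

Let $x_k=k/M$ for the integers $-M/2\le k<M/2$. Put $\psi=(P_{ave}/M)^{1/2}\sum_ku_ke^{-iWx_kt}$ and measure $z$ in units of $L$. Then
$$du_k=v_k(u)\,dz+\sigma\,dB_k,\qquad v_k=i\tilde\beta x_k^2u_k+\frac{i\tilde\gamma}M\sum_{m+n=k+l}u_mu_n\bar u_l .\tag{3}$$
All indices lie in the band. The $B_k$ are independent complex Brownian motions with $\mathbb E|B_k(1)|^2=1$. The input $X=u(0)$ has independent standard complex Gaussian components, and $Y=u(1)$.

Let $\Phi_z$ be the flow of $v$. It is Hamiltonian and conserves $|u|^2$, so it preserves every centered isotropic Gaussian distribution.

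We identify $\mathbb C^M$ with $\mathbb R^{2M}$ and write $\mathsf i$ for the real matrix of multiplication by $i$. A small perturbation of the trajectory $\Phi_z(X)$ is carried from $z'$ to $z$ by the matrix $U(z,z')$, where
$$\partial_zU=A(z)U,\qquad U(z',z')=I,\qquad A(z)=Dv(\Phi_z(X)).$$
This matrix is symplectic: $(U^{-1})^T=\mathsf iU\mathsf i^{-1}$. In the linear approximation the output noise has covariance $\sigma^2\Sigma/2$, where
$$\Sigma=\int_0^1U(1,z)U(1,z)^T\,dz .\tag{4}$$

## III. Entropies and mutual information

The loss at large SNR is determined by $\det\Sigma$. Formulas of this type appear in Refs. [4, 9]. We justify the limit in Section S1.

**Proposition 1.** *For fixed $M$, $\tilde\gamma$ and $\tilde\beta$,*
$$\Pi_M:=\lim_{\mathrm{SNR}\to\infty}\Big[\log\mathrm{SNR}-\frac IM\Big]=\frac1{2M}\mathbb E\log\det\Sigma .\tag{5}$$

A direct expansion of Eq. (5) is inconvenient, because $U$ need not be close to an orthogonal matrix. We rewrite it in a form that is stable under approximation.

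Let $K$ be the integral operator on $L^2([0,1];\mathbb R^{2M})$ with kernel $U(z,z')$, and put
$$\mathcal A=K-K^T=K-\mathsf iK\mathsf i^{-1}.\tag{6}$$
The kernel of $\mathcal A$ is twice the antilinear part of $U(z,z')$. The operator $K$ is a non-orthogonal projection. The idea of subtracting the adjoint from such a projection comes from the work of Kerzman and Stein on the Cauchy integral [11].

**Proposition 2.** *For all $M$, $\tilde\gamma$ and $\tilde\beta$,*
$$\Pi_M=\frac1{8M}\,\mathbb E\operatorname{Tr}\log(I+\mathcal A^T\mathcal A).\tag{7}$$

*Proof.* We have $K=K_1K_2$, where $K_1y=U(\cdot,1)y$ and $K_2f=\int_0^1U(1,z)f(z)dz$. These operators satisfy
$$K_2K_1=I,\qquad K_2K_2^T=\Sigma,\qquad K_1^TK_1=\mathsf i\Sigma\mathsf i^{-1}.$$
Hence $K^2=K$, and the $2M$ nonzero singular values $\nu_j$ of $K$ have product $\det\Sigma$. With respect to the range of $K$ and its orthogonal complement,
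$$K=\begin{pmatrix}I&O\\0&0\end{pmatrix},\qquad\mathcal A=\begin{pmatrix}0&O\\-O^T&0\end{pmatrix}$$
for some operator $O$. The numbers $\nu_j^2$ are the eigenvalues of $I+OO^T$. So $\nu_j\ge1$, and apart from zeros the singular values of $\mathcal A$ are $(\nu_j^2-1)^{1/2}$, each taken twice. Therefore $\det(I+\mathcal A^T\mathcal A)=(\det\Sigma)^4$. ∎

## IV. Nonlinear corrections of all orders

In the lowest order in $\tilde\gamma$ and for $M\to\infty$, Eq. (7) gives $\tilde\gamma^2g_0(\tilde\beta)/3$, where
$$g_0(\tilde\beta)=\iint(1-|p|-|p'|)_+\,F(\tilde\beta pp')\,dp\,dp',\qquad F(\mu)=3\,\frac{\mu^2-\sin^2\mu}{\mu^4}.\tag{8}$$
This is the first correction of Ref. [4], evaluated for the channel (3). It differs from the function $g$ printed there in two respects. All four interacting frequencies are restricted to the band. Also, the phase mismatch of Eq. (3) puts $\tilde\beta$ in the argument of $F$, where Ref. [4] has $\tilde\beta/4$.

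To describe the higher orders, let $S_\kappa$ and $S_\kappa^\Gamma$ be the positive operators on $L^2[0,1]$ with kernels
$$S_\kappa(s,s')=\frac{\sin\kappa(s-s')}{\kappa(s-s')},\qquad S^\Gamma_\kappa(s,s')=\Gamma(s,s')S_\kappa(s,s'),$$
where $\Gamma(s,s')=\min(s,s')-ss'$. Put $T_\kappa=S_\kappa^{1/2}S_\kappa^\Gamma S_\kappa^{1/2}$ and
$$R(\tilde\gamma)=\int_0^\infty\Big[16\tilde\gamma^2\operatorname{Tr}T_\kappa-\log\det\big(I+16\tilde\gamma^2T_\kappa\big)\Big]d\kappa .\tag{9}$$
The function $R$ does not depend on the dispersion.

**Theorem 1.** *There are absolute constants $C$ and $\beta_0$ such that, for the channel (3) with Gaussian input, $\tilde\beta\ge\beta_0$ and $0<\tilde\gamma^2\le\tilde\beta/\log^{12}\tilde\beta$,*
$$\limsup_{M\to\infty}\left|\Pi_M-\frac{\tilde\gamma^2}3g_0(\tilde\beta)+\frac{R(\tilde\gamma)}{\tilde\beta}\right|\le C\epsilon\,\big(\epsilon\log^{12}\tilde\beta\big)^{1/8}.\tag{10}$$

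**Theorem 2.** *For $\tilde\gamma>0$ one has $0<R(\tilde\gamma)\le C\tilde\gamma^4$. With $\gamma_E$ the Euler constant,*
$$g_0(\tilde\beta)=\frac{4\pi}{\tilde\beta}\Big[\log2\tilde\beta+\gamma_E-\frac{23}6\Big]+O\Big(\frac{\log\tilde\beta}{\tilde\beta^2}\Big),\qquad\tilde\beta\to\infty,\tag{11}$$
$$R(\tilde\gamma)=\frac{4\pi}3\tilde\gamma^2\Big[\log(64\pi^2\tilde\gamma^2)+2\gamma_E-\frac{25}3+o(1)\Big],\qquad\tilde\gamma\to\infty.\tag{12}$$

Theorem 1 is proved in Sections S2–S4 and Theorem 2 in Section S5. Equation (11) agrees with the asymptotics of $g(4\tilde\beta)$ in Ref. [4].

The term $R$ comes from interactions with a small frequency transfer, that is, from cross-phase modulation. Their role as a source of slowly varying phase noise is known [12]. In the operator $\mathcal A$ they produce a small fraction of singular values that are not small, and the logarithm in Eq. (7) cannot be expanded on them.

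We now consider three regimes. Let $\Pi$ be any limit point of $\Pi_M$ as $M\to\infty$.

*Fixed nonlinearity.* For every $\tilde\gamma>0$, however large,
$$\Pi=\frac{\tilde\gamma^2}3g_0(\tilde\beta)-\frac{R(\tilde\gamma)+o(1)}{\tilde\beta},\qquad\tilde\beta\to\infty .\tag{13}$$
The higher corrections together increase the mutual information. Their sum is smaller than the first correction only by a factor of order $\log\tilde\beta$. It exceeds $(\tilde\gamma^2g_0)^2$ by a factor of order $\tilde\beta/\log^2\tilde\beta$.

*The whole region of Theorem 1.* Theorem 2 gives $R=\frac{4\pi}3\tilde\gamma^2[\log(1+\tilde\gamma^2)+O(1)]$ for all $\tilde\gamma$. Hence, uniformly in this region,
$$\Pi=\frac{4\pi\tilde\gamma^2}{3\tilde\beta}\Big[\log\frac{\tilde\beta}{1+\tilde\gamma^2}+O(1)\Big].\tag{14}$$
For $\tilde\gamma=\tilde\beta^{\alpha}$ with $0<\alpha<1/2$, the ratio of $\Pi$ to the first correction tends to $1-2\alpha$, although $\tilde\gamma^2g_0\to0$.

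*Strong nonlinearity.* Let $\tilde\gamma\to\infty$ and $\tilde\beta\to\infty$ with $\epsilon\log^{12}\tilde\beta\to0$. We insert Eqs. (11) and (12) into Eq. (10) and use $\epsilon=\gamma^2P^2L/(4\pi^2|\beta|)$. This gives
$$\Pi=\frac{\gamma^2P^2L}{3\pi|\beta|}\Big[\log\frac{|\beta|}{8\gamma^2P^2L}+\frac92-\gamma_E+o(1)\Big].\tag{15}$$
The bandwidth has dropped out. The first correction alone contains a term proportional to $\log W$, which is cancelled by $R$.

The applicability of these results has the following limits.

- The limit of large SNR is taken before $M\to\infty$, as in Ref. [4].
- The input is Gaussian, so for the capacity the results give only a lower bound.
- The limit $W\to\infty$ at fixed $\epsilon$ lies outside the region of Theorem 1.
- For $\tilde\gamma\to0$ at fixed $\tilde\beta$, the error in Eq. (10) is too large to determine the $\tilde\gamma^4$ Taylor coefficient.
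- We have not evaluated $C$ and $\beta_0$, and make no numerical claim for a particular link.

## V. Conclusion

We have calculated the large-SNR mutual information of the band-limited nonlinear Schrödinger channel with Gaussian input, for large $\tilde\beta$ and $\tilde\gamma^2\le\tilde\beta/\log^{12}\tilde\beta$. Within the error in Eq. (10), all corrections beyond the first one are contained in the single function $R(\tilde\gamma)$. At strong nonlinearity they replace the logarithm of the dispersion by $\log(\tilde\beta/\tilde\gamma^2)$. The proof uses the invariance of the flat Gaussian distribution, and a channel with an unloaded part of the band would require a further argument.

# Supplementary Materials

In Sections S2–S4 the hypotheses of Theorem 1 are in force, and we put
$$\Lambda=\log\tilde\beta,\qquad\lambda=\epsilon^{1/2}\Lambda\le\Lambda^{-5}.$$
The letter $C$ denotes absolute constants, and $\langle y\rangle=(1+y^2)^{1/2}$. The number $M$ exceeds a threshold depending on $\tilde\beta$ and $\tilde\gamma$. This lets us bound frequency sums by integrals. The threshold does not depend on the shift $\tau$ used below, because the Lipschitz constants of the summands do not.

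For a random operator $O$ with singular values $s_1\ge s_2\ge\dots$, let $\|O\|_r$ be the Schatten norm and $\|O\|$ the operator norm. With $\phi(y)=y-\log(1+y)$, define
$$\|O\|_{(r)}^r=\frac1M\mathbb E\sum_js_j^r,\qquad\mathcal F(O)=\frac1M\mathbb E\sum_j\log(1+s_j^2),\qquad\mathcal G(O)=\frac1M\mathbb E\sum_j\phi(s_j^2).$$
Thus $\mathcal F(O)=\|O\|_{(2)}^2-\mathcal G(O)$ and $\Pi_M=\mathcal F(\mathcal A)/8$.

We use the following standard inequalities [13]:

- $s_{j+J}(O+O')\le s_j(O)$ if $\operatorname{rank}O'\le J$, and $s_{2j-1}(OO')\le s_j(O)s_j(O')$ (Weyl, Fan);
- $\sum_j|s_j(O)-s_j(O')|^r\le\|O-O'\|_r^r$ for $r\ge1$ (Mirsky);
- $\|O^{1/2}-O'^{1/2}\|_4^2\le\|O-O'\|_2$ for positive $O,O'$ (Ando).

The derivative of $\log(1+s^2)$ is at most $2s$, and that of $\phi(s^2)$ is at most $2\min(s,s^{3/2})$. The inequalities of Mirsky and Hölder therefore give
$$|\mathcal F(O)-\mathcal F(O')|+|\mathcal G(O)-\mathcal G(O')|\le C\|O-O'\|_{(2)}\big(\|O\|_{(2)}+\|O'\|_{(2)}\big),\tag{S1}$$
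$$|\mathcal G(O)-\mathcal G(O')|\le C\|O-O'\|_{(4)}\big(\|O\|_{(2)}+\|O'\|_{(2)}\big)^{3/2}.\tag{S2}$$

## S1. The limit of weak noise

We prove Proposition 1. Here $c$ denotes constants that may depend on $M$, $\tilde\beta$ and $\tilde\gamma$.

Fix $X=y$. By Itô's formula, $|u|^2$ solves the same squared Bessel equation as $|y+\sigma B|^2$. The two processes thus have the same law, and $u$ does not explode.

*Output entropy and a lower bound.* Approximate Eq. (3) by alternating the flow over short steps with the addition of the noise increments. The scheme converges pathwise, since $v$ is locally Lipschitz. Each step maps centered isotropic Gaussians to such Gaussians. For random $X$ this gives
$$H[Y]=M\log\pi e(1+\sigma^2).$$

The flow preserves volume. As in Ref. [3], the entropy power inequality then shows that for fixed $y$ the output of the scheme has entropy at least $M\log\pi e\sigma^2$. Its second moment is $|y|^2+M\sigma^2$, the same as in the limit. Entropy is upper semicontinuous under weak convergence with converging second moments. Hence $\xi^\sigma(z)=(u(z)-\Phi_z(y))/\sigma$ satisfies
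$$H[\xi^\sigma(1)]\ge M\log\pi e .$$

*An upper bound.* Let $\rho=\sup_z|u(z)|$. Gronwall's inequality gives $\sup|\xi^\sigma|\le e^{c(1+\rho^2)}\sup|B|$. By the law of $\rho$, for $\sigma$ below a threshold independent of $y$,
$$\mathbb E\sup|\xi^\sigma|^8\le e^{c(1+|y|^2)}.$$
In particular $H[\xi^\sigma(1)]\le c(1+|y|^2)$.

*Convergence.* We have $d\xi^\sigma=(A\xi^\sigma+b^\sigma)dz+dB$ with $|b^\sigma|\le c\sigma(1+\rho)|\xi^\sigma|^2$. Let $\xi^0$ solve this equation without $b^\sigma$, and let $P_0$ be the Gaussian density of $\xi^0(1)$. Then $\xi^\sigma(1)\to\xi^0(1)$ in mean square. By Girsanov's theorem, the relative entropy $D_\sigma$ of $\xi^\sigma(1)$ with respect to $\xi^0(1)$ is at most $\mathbb E\int|b^\sigma|^2dz$, which tends to zero. Consequently
$$H[\xi^\sigma(1)]=-\mathbb E\log P_0(\xi^\sigma(1))-D_\sigma\ \longrightarrow\ M\log\pi e+\tfrac12\log\det\Sigma .$$
The two bounds above allow us to average over $y$ by dominated convergence. Since $H[Y|X=y]=H[\xi^\sigma(1)]+M\log\sigma^2$, Eq. (5) follows. ∎

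## S2. Polynomial approximation of the evolution

We expand the noiseless evolution in the space $L^2$ of the Gaussian input distribution. Its norm is written $\|\cdot\|$, with squares summed over the components of a vector-valued function.

The use of stationarity to control the remainder of a Duhamel series follows Lukkarinen and Spohn [14]. Fock-space estimates of a generator are used for the Burgers equation in Ref. [15], and the weights below are of the type introduced by Bourgain [16].

Put $a_k=\partial/\partial u_k$ and $c_k=\partial/\partial\bar u_k$. These are independent annihilation operators, and $u_k=a_k^*+c_k$, $\bar u_k=c_k^*+a_k$. Polynomials of degree at most $d$ are the states with at most $d$ particles. In particular, the real Jacobian of a polynomial map $f$ of degree at most $d$ satisfies
$$\mathbb E\|Df\|_2^2\le2d\|f\|^2 .\tag{S3}$$

Wick ordering of the cubic term gives $v_k=i\omega_ku_k+\mathcal N_k$, where
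$$\omega_k=\tilde\beta x_k^2+2\tilde\gamma,\qquad\mathcal N_k=\frac{i\tilde\gamma}M\sum_{m+n=k+l}:\!u_mu_n\bar u_l\!:\,.$$
The derivative along the flow splits accordingly as $\mathcal L=\mathcal L_0+\mathcal L_1$. Here $\mathcal L_0=i\mathsf E$ with $\mathsf E=\sum_k\omega_k(a_k^*a_k-c_k^*c_k)$, and
$$\mathcal L_1=\frac{i\tilde\gamma}M\sum_{m+n=k+l}:\!(a_n^*+c_n)(c_l^*+a_l)(a_m^*a_k-c_k^*c_m)\!:\,.$$
The two terms of the form $a^*c^*ac$ cancel under $m\leftrightarrow n$, $k\leftrightarrow l$. What remains is $\mathcal L_1=i\tilde\gamma(\mathsf V_++\mathsf V_+^*+\mathsf V_0)$, with
$$\mathsf V_+=\frac1M\sum(a_m^*a_n^*c_l^*a_k-c_k^*c_l^*a_n^*c_m),\qquad\mathsf V_0=\frac1M\sum(a_m^*a_n^*a_ka_l-c_k^*c_l^*c_mc_n).$$
For $m+n=k+l$ we write
$$p=x_m-x_k,\qquad p'=x_m-x_l,\qquad\Delta=\omega_m+\omega_n-\omega_k-\omega_l=2\tilde\beta pp' .\tag{S4}$$

**Lemma 1.** *Let $w=\langle\tau-\mathsf E\rangle^{-1/2}$ with real $\tau$. On polynomials of degree at most $d$,*
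$$\|\mathcal L_1\|\le Cd^2\tilde\gamma,\qquad\|w\mathcal L_1w\|\le Cd^2\lambda .$$

*Proof.* Consider a sector with a fixed number of particles, at most $d$. Each of the two sums in $\mathsf V_+$ acts on one tensor factor, and each sum in $\mathsf V_0$ acts on two. This action is followed by symmetrization and multiplication by a number at most $Cd^2$. Symmetrization is a contraction and commutes with $w$, so we may omit it. The other particles only shift $\tau$.

Each sum in $\mathsf V_+$ maps different basis vectors to orthogonal vectors, because the three created indices determine the annihilated one. After multiplication by $w$, the squared norm of each image is at most
$$C\sup_\tau\iint_{[-1,1]^2}\frac{dp\,dp'}{\langle\tau-2\tilde\beta pp'\rangle}\le C\int_0^1\min\Big(1,\frac\Lambda{\tilde\beta p}\Big)dp\le\frac{C\Lambda^2}{\tilde\beta}.$$
Since $w\le1$, both $w\mathsf V_+w$ and its adjoint have norm at most $Cd^2\Lambda\tilde\beta^{-1/2}$.

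Each sum in $\mathsf V_0$ has rank one at fixed $m+n$. At fixed $m+n$, the quantity $\omega_m+\omega_n$ equals a constant plus $2\tilde\beta y^2$, where $y=(x_m-x_n)/2$. With $w$ on both sides, the norm of the block is at most
$$C\sup_\tau\int\frac{dy}{\langle\tau-2\tilde\beta y^2\rangle}\le C\tilde\beta^{-1/2}.$$
This proves the second bound. The same argument with $w$ replaced by $1$ proves the first. ∎

Let $G$ be a polynomial of degree at most 3, possibly vector-valued, and let $N=\lceil20\Lambda\rceil$. Define
$$f^{(0)}_t=e^{t\mathcal L_0}G,\qquad f_t^{(j)}=\int_0^te^{(t-s)\mathcal L_0}\mathcal L_1f_s^{(j-1)}ds,\qquad f_t=\sum_{j=0}^Nf_t^{(j)},\qquad e_t=\mathcal L_1f_t^{(N)} .$$
Then $\partial_tf_t=\mathcal Lf_t-e_t$. Differentiating $f_s\circ\Phi_{t-s}$ in $s$, we obtain the exact identity
$$f_t=G\circ\Phi_t-\int_0^te_s\circ\Phi_{t-s}\,ds .\tag{S5}$$

**Lemma 2.** *For $|t|\le1$ and $1\le j\le N$,*
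$$\|f_t^{(j)}\|\le C\Lambda(Cj^2\lambda)^j\|G\|,\qquad\|e_t\|\le\tilde\beta^{-10}\lambda^8\|G\|,\tag{S6}$$
$$\|G\circ\Phi_t-G\circ e^{it\omega}\|\le C\lambda\Lambda\|G\| .\tag{S7}$$

*Proof.* We treat $t\ge0$, the other sign being the same. The Fourier transform of $e^{-t}f_t^{(j)}\mathbf 1_{t>0}$ is $\mathsf R(\mathcal L_1\mathsf R)^jG$, where $\mathsf R=(1+i\tau-i\mathsf E)^{-1}$. The operator $\mathsf R$ is $w^2$ times a unitary function of $\mathsf E$. For any polynomial $G'$ of degree at most $d=2j+3$, Fourier inversion gives
$$|(G',f_t^{(j)})|\le C\int\|wG'\|\,\|wG\|\,\|w\mathcal L_1w\|^j\,d\tau,$$
where the operator is restricted to degree at most $d-2$. On the polynomials involved, $|\mathsf E|\le d\tilde\beta$.

For $|\tau|\le2d\tilde\beta$ we use Lemma 1 and the Cauchy–Schwarz inequality. On this interval $\int\|wG\|^2d\tau\le C\Lambda\|G\|^2$, and the same holds for $G'$.

For larger $|\tau|$ we have $\|w\|^2\le2/|\tau|$. One factor $\|w\mathcal L_1w\|$ is then at most $Cd^2\tilde\gamma/|\tau|\le Cd^2\lambda\tilde\beta/|\tau|$. This part of the integral is at most $(Cd^2\lambda)^j\|G\|\|G'\|$. The first bound in Eq. (S6) follows.

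For large $\beta_0$ we have $CN^2\lambda\le e^{-1}$, since $\lambda\le\Lambda^{-5}$. Lemma 1 then gives
$$\|e_t\|\le CN^2\tilde\gamma\Lambda\,(CN^2\lambda)^8e^{8-N}\|G\|\le\tilde\beta^{-10}\lambda^8\|G\| .$$
Finally, $(Cj^2\lambda)^j\le Cj^2\lambda e^{1-j}$, and composition with $\Phi_t$ preserves the norm. Hence Eq. (S7) follows from Eq. (S5). ∎

## S3. Reduction to a quadratic random matrix

Define
$$\chi_z(s)=\mathbf 1_{s<z}-(1-s),\qquad\zeta(z,\Delta)=\int_0^1\chi_z(s)e^{is\Delta}ds .$$
The function $\zeta$ equals $\int_0^ze^{is\Delta}ds$ minus its average over $z$. Direct integration gives
$$|\zeta|\le\frac C{\langle\Delta\rangle},\qquad\int_0^1|\zeta|^2dz=\frac{F(\Delta/2)}{12},\qquad\int_0^1\chi_z(s)\chi_z(s')dz=\Gamma(s,s').\tag{S8}$$
We introduce the complex symmetric matrix
$$Z_{kl}(z)=\frac{2i\tilde\gamma}M\sum_{m+n=k+l}X_mX_n\,\zeta(z,\Delta).$$
A bold letter denotes the corresponding map into functions of $z$. Thus $\mathbf Z$ maps $y\in\mathbb C^M$ to $Z(\cdot)y\in L^2([0,1];\mathbb C^M)$. By Wick's theorem,
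$$\frac12\|\mathbf Z\|_{(2)}^2=\frac{\tilde\gamma^2}{3M^3}\sum_{m+n=k+l}F(\tilde\beta pp')\ \xrightarrow[M\to\infty]{}\ \frac{\tilde\gamma^2}3g_0(\tilde\beta)\le C\epsilon\Lambda .\tag{S9}$$
The weight in Eq. (8) arises because the four frequencies span an interval of length $|p|+|p'|$.

**Lemma 3.** $\ |\Pi_M-\tfrac12\mathcal F(\mathbf Z)|\le C\epsilon^{3/2}\Lambda^{9/2}$.

*Proof.* The matrix $U$ may grow exponentially in some directions, and we have no useful bound on its moments. We show that these directions can be put into an operator of very small rank.

*Step 1: approximation of $K$.* Take $G(u)=u$, so that $\|G\|^2=M$. Define the kernels
$$\hat K(z,z')=Df_{z-z'}(\Phi_{z'}(X)),\qquad E(z,z')=De_{z-z'}(\Phi_{z'}(X)).$$
Differentiation of Eq. (S5) at the point $\Phi_{z'}(X)$ gives
$$\hat K(z,z')=U(z,z')-\int_{z'}^zE(z,z'')U(z'',z')\,dz''.$$
Let the subscripts $+$ and $-$ denote the restriction of a kernel to $z>z'$ and to $z<z'$. The last identity then reads
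$$\hat K_\pm=(I\mp E_\pm)K_\pm .$$

The vector $\Phi_{z'}(X)$ is again standard Gaussian. Equations (S3) and (S6) therefore give $\|\hat K\|_{(2)}\le C$ and $\|E\|_{(2)}\le\delta^2$, where $\delta=\tilde\beta^{-4}\lambda^4$. Split the singular value decomposition of $E_\pm$ at the level $\delta$:
$$E_\pm=E'_\pm+E''_\pm,\qquad\|E'_\pm\|\le\delta,\qquad\mathbb E\operatorname{rank}E''_\pm\le M\delta^2 .$$
Then
$$K_\pm=(I\mp E_\pm')^{-1}\hat K_\pm\pm(I\mp E'_\pm)^{-1}E''_\pm K_\pm .$$
Thus $K-\hat K$ is the sum of an operator with $\|\cdot\|_{(2)}\le C\delta$ and an operator of mean rank at most $2M\delta^2$.

*Step 2: the antilinear part of $\hat K$.* The term $j=0$ is complex linear and drops out of Eq. (6). By Eqs. (S3) and (S6), the terms $j\ge2$ have total norm at most $C\lambda^2\Lambda$. The remaining term is the derivative of
$$f_t^{(1)}(y)=e^{it\omega}\int_0^te^{-is\omega}\mathcal N(e^{is\omega}y)\,ds .$$
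The antilinear part of $Df_t^{(1)}$ is a matrix of quadratic polynomials, of norm at most $C\lambda\Lambda M^{1/2}$. Applying Eq. (S7) to this matrix, we replace its argument $\Phi_{z'}(X)$ by $e^{iz'\omega}X$. The error in $\|\cdot\|_{(2)}$ is at most $C\lambda^2\Lambda^2$.

After this replacement, twice the antilinear part becomes
$$\mathcal A_1(z,z')=e^{iz\omega}\big[\mathcal Z(z)-\mathcal Z(z')\big]e^{-iz'\omega},\qquad\mathcal Z(z)y=Z(z)\bar y .$$
We have shown that $\mathcal A=\mathcal A'+\mathcal A''$, where
$$\|\mathcal A'-\mathcal A_1\|_{(2)}\le C\epsilon\Lambda^4,\qquad\mathbb E\operatorname{rank}\mathcal A''\le4M\delta^2 .\tag{S10}$$

The outer factors in $\mathcal A_1$ do not affect singular values. The real matrix $\mathcal Z(z)$ is symmetric and has zero average over $z$. The operator with kernel $\mathcal Z(z)-\mathcal Z(z')$ therefore maps a constant $y$ to $\mathcal Z(\cdot)y$, and acts on functions of zero average as minus the transpose of this map. Each singular value of the complex operator $\mathbf Z$ thus occurs four times in the real operator $\mathcal A_1$, and $\mathcal F(\mathcal A_1)=4\mathcal F(\mathbf Z)$. Equations (S1), (S9) and (S10) give
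$$|\mathcal F(\mathcal A')-4\mathcal F(\mathbf Z)|\le C\epsilon^{3/2}\Lambda^{9/2}.$$

*Step 3: removal of $\mathcal A''$.* We have $\Sigma=\Sigma(1)$, where $\partial_z\Sigma=A\Sigma+\Sigma A^T+I$ and $\Sigma(0)=0$. Therefore
$$\partial_z\operatorname{Tr}\log^2(I+\Sigma)=2\operatorname{Tr}\Big\{\log(I+\Sigma)\,(I+\Sigma)^{-1}\big[\Sigma(A+A^T)+I\big]\Big\}.$$
By the Cauchy–Schwarz inequality,
$$\|\log(I+\Sigma)\|_2\le(2M)^{1/2}+\int_0^1\|A+A^T\|_2\,dz .$$
The matrix $A+A^T$ is twice the antilinear part of $A$. Invariance of the Gaussian distribution and Wick's theorem give $\|A+A^T\|_{(2)}\le4\tilde\gamma$.

In the notation of Proposition 2, $1\le\nu_{2j-1}\le s_j(K_1)s_j(K_2)=s_j(\Sigma)$. It follows that
$$\|\log(I+\mathcal A^T\mathcal A)\|_{(2)}\le C(1+\tilde\gamma).$$
The same bound holds for $\mathcal A'$, because $\log(1+s^2)\le s$ and $\|\mathcal A'\|_{(2)}\le C$.

Let $J=\operatorname{rank}\mathcal A''$. By the Weyl–Fan inequality, the sums $\sum_j\log(1+s_j^2)$ for $\mathcal A$ and $\mathcal A'$ differ by at most the first $J$ terms of one of them. The Cauchy–Schwarz inequality and Eq. (S10) then give
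$$|\mathcal F(\mathcal A)-\mathcal F(\mathcal A')|\le C\delta(1+\tilde\gamma)\le C\epsilon^2\Lambda^4 .$$
Together with $\Pi_M=\mathcal F(\mathcal A)/8$, this proves the lemma. ∎

## S4. Calculation of the determinant

Since $\epsilon\Lambda^{12}\le1$, the error in Lemma 3 is at most $C\epsilon^{9/8}$. By Eq. (S9), Theorem 1 now reduces to the estimate
$$\limsup_{M\to\infty}\Big|\frac12\mathcal G(\mathbf Z)-\frac{R(\tilde\gamma)}{\tilde\beta}\Big|\le C\epsilon^{9/8}\Lambda^{3/2}.\tag{S11}$$

We first record some bounds for $\kappa>0$. The operator $(\kappa/\pi)S_\kappa$ is the compression to $[0,1]$ of the projection onto the frequencies $[-\kappa,\kappa]$. Also $\operatorname{Tr}S_\kappa=1$. Hence $\|S_\kappa\|\le\min(1,\pi/\kappa)$. By Eq. (S8), $S_\kappa^\Gamma=\int_0^1\chi_zS_\kappa\chi_z\,dz$. This operator is positive, has norm at most $\|S_\kappa\|/4$, and has trace $1/6$. Therefore
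$$\operatorname{Tr}T_\kappa\le C\langle\kappa\rangle^{-1},\qquad\operatorname{Tr}T_\kappa^2\le C\langle\kappa\rangle^{-3}.\tag{S12}$$

Put $p_0=\epsilon^{1/4}\tilde\beta^{-1/2}$ and write $Z=Z^{\rm x}+Z^{\rm r}$. The part $Z^{\rm x}$ is obtained by inserting the weight $\mathbf 1_{|p|\le p_0}+\mathbf 1_{|p'|\le p_0}$ into the sum defining $Z$. The weight left in $Z^{\rm r}$ has modulus at most 1. It vanishes unless $|p|$ and $|p'|$ both exceed $p_0$ or are both at most $p_0$.

The exchange $m\leftrightarrow n$ sends $(p,p')$ to $(-p',-p)$, so both weights are symmetric in $m,n$. As in Eq. (S9), both parts satisfy $\|\cdot\|_{(2)}^2\le C\epsilon\Lambda$.

*The part $Z^{\rm r}$.* Fix $z$ and write $Z^{\rm r}_{kl}=\sum_{m,n}t_{klmn}X_mX_n$. By Eq. (S8), $\sum|t_{klmn}|^2\le CM\epsilon\Lambda$. Let $t^{(0)}$, $t^{(1)}$, $t^{(2)}$ be this tensor regarded as a matrix, with rows and columns indexed by
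$$(kmn\,|\,l),\qquad(km\,|\,ln),\qquad(k\,|\,lmn).$$

Wick's theorem expresses $\mathbb E\operatorname{Tr}(Z^{\rm r}Z^{{\rm r}*})^2$ as a sum over 24 pairings. Suppose $j$ Gaussian variables of the first factor are paired with the second factor. Then $2-j$ pairs join the second factor to the third, $j$ join the third to the fourth, and $2-j$ join the fourth to the first. By the symmetry in $m,n$, this pairing contributes $\operatorname{Tr}(t^{(j)}t^{(j)*})^2$. Hence
$$\mathbb E\|Z^{\rm r}(z)\|_4^4\le CM\epsilon\Lambda\,\max_j\|t^{(j)}\|^2 .$$

The columns of $t^{(0)}$ are orthogonal, and so are the rows of $t^{(2)}$. The squared norms of these two matrices are at most
$$C\tilde\gamma^2\iint_{[-1,1]^2}\langle\tilde\beta pp'\rangle^{-2}dp\,dp'\le C\epsilon\Lambda .$$
The matrix $t^{(1)}$ is block diagonal in $p$. Within a block, each row sum and each column sum runs over $p'$. Schur's test, applied separately for $|p|>p_0$ and $|p|\le p_0$, gives
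$$\|t^{(1)}\|\le C\tilde\gamma\Big(\frac\Lambda{\tilde\beta p_0}+p_0\Big)\le C\epsilon^{1/4}\Lambda .$$
Since $\|\mathbf Z^{\rm r}\|_4^2\le\int\|Z^{\rm r}(z)\|_4^2dz$, we get $\|\mathbf Z^{\rm r}\|_{(4)}^4\le C\epsilon^{3/2}\Lambda^3$. Equation (S2) yields
$$|\mathcal G(\mathbf Z)-\mathcal G(\mathbf Z^{\rm x})|\le C\epsilon^{9/8}\Lambda^{3/2}.\tag{S13}$$

*The part $Z^{\rm x}$.* Consider the Hilbert space of functions of $(s,q)$, where $s\in[0,1]$ and $q$ is an integer with $|q|\le Mp_0$. Let $\mathsf J$ be the reflection $q\to-q$. Let $\mathsf G$ be the map from this space to $\mathbb C^M$ with kernel
$$\mathsf G_{k;s,q}=M^{-1/2}X_{k+q}\,e^{is\tilde\beta(x_{k+q}^2-x_k^2)},$$
taken as zero when $k+q$ is outside the band. The two indicators in $Z^{\rm x}$ contribute equally. Setting $m=k+q$ and $n=l-q$, we find
$$Z^{\rm x}(z)=4i\tilde\gamma\,\mathsf G\chi_z\mathsf J\mathsf G^T .$$

For a positive operator $O$ on this space, put $Z_O(z)=4\tilde\gamma\,O^{1/2}\chi_z\mathsf J\,\overline O^{1/2}$, where the bar conjugates the kernel. The polar decomposition of $\mathsf G$ shows that $\mathbf Z^{\rm x}$ has the same nonzero singular values as $\mathbf Z_{\mathsf H}$, where $\mathsf H=\mathsf G^*\mathsf G$.

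We now replace $\mathsf H$ by a deterministic operator. Each entry of its kernel is $M^{-1}$ times a sum over $k$ of the uncorrelated variables $\bar X_{k+q}X_{k+q'}$, multiplied by phases. Its variance is therefore at most $1/M$. With $p=q/M$, its mean is
$$\frac{\delta_{qq'}}M\sum_ke^{-2i\tilde\beta p(s-s')(x_k+p/2)}=\delta_{qq'}\Big[S_{\tilde\beta p}(s,s')+O(p_0+\tilde\beta/M)\Big].$$
Let $\mathsf S=\bigoplus_qS_{\tilde\beta q/M}$. There are at most $3Mp_0$ values of $q$, and $\operatorname{Tr}S_\kappa^2\le\min(1,\pi/|\kappa|)$. Hence
$$\|\mathsf H-\mathsf S\|_{(2)}\le Cp_0,\qquad\|\mathsf S\|_{(2)}+\|\mathsf H\|_{(2)}\le C(\Lambda/\tilde\beta)^{1/2}.$$
We have $|\chi_z|\le1$. The inequalities of Hölder and Ando, applied at each $z$, give
$$\|\mathbf Z_{\mathsf H}-\mathbf Z_{\mathsf S}\|_{(2)}\le C\tilde\gamma\,p_0^{1/2}(\Lambda/\tilde\beta)^{1/4}=C\epsilon^{5/8}\Lambda^{1/4}.$$
By Eq. (S1),
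$$|\mathcal G(\mathbf Z^{\rm x})-\mathcal G(\mathbf Z_{\mathsf S})|\le C\epsilon^{9/8}\Lambda^{3/4}.\tag{S14}$$

The kernel $S_\kappa$ is real and even in $\kappa$. Therefore $\mathbf Z_{\mathsf S}^*\mathbf Z_{\mathsf S}=16\tilde\gamma^2\bigoplus_qT_{\tilde\beta q/M}$, and
$$\lim_{M\to\infty}\frac12\mathcal G(\mathbf Z_{\mathsf S})=\frac1{\tilde\beta}\int_0^{\tilde\beta p_0}\operatorname{Tr}\phi(16\tilde\gamma^2T_\kappa)\,d\kappa .$$
By Eq. (S12) and $\phi(y)\le y^2/2$, extending the integral to infinity changes the right side by at most $C\tilde\gamma^4/(\tilde\beta^3p_0^2)=C\epsilon^{3/2}$. The extended integral is $R(\tilde\gamma)$. Together with Eqs. (S13) and (S14), this proves Eq. (S11) and Theorem 1. ∎

## S5. Asymptotics of $g_0$ and $R$

We prove Theorem 2. The bounds $0<R\le C\tilde\gamma^4$ follow from Eq. (S12), from $T_\kappa\neq0$, and from $0<\phi(y)\le y^2/2$ for $y>0$.

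For $0<\alpha<2$ we have the Mellin transforms
$$\int_0^\infty y^{\alpha-1}F(y)\,dy=3\cdot2^{3-\alpha}\,\Gamma_{\!E}(\alpha-4)\cos\frac{\pi\alpha}2,\qquad\int_0^\infty y^{\alpha-3}\sin^2y\,dy=2^{1-\alpha}\,\Gamma_{\!E}(\alpha-2)\cos\frac{\pi\alpha}2,$$
where $\Gamma_{\!E}$ is Euler's gamma function. Expansion at $\alpha=1$ gives
$$\int_0^\infty F\,dy=\pi,\qquad\int_0^\infty F\log y\,dy=\pi\Big(\frac{11}6-\gamma_E-\log2\Big),\tag{S15}$$
$$\int_0^\infty\frac{\sin^2y}{y^2}dy=\frac\pi2,\qquad\int_0^\infty\frac{\sin^2y}{y^2}\log y\,dy=\frac\pi2(1-\gamma_E-\log2).\tag{S16}$$

*The function $g_0$.* For $0<y<1/4$ and $r=(1-4y)^{1/2}$,
$$\int_0^1\Big(1-p-\frac yp\Big)_+\frac{dp}p=\log\frac{1+r}{1-r}-2r=-\log y-2+O(y).$$
Hence
$$g_0=\frac4{\tilde\beta}\int_0^{\tilde\beta/4}F(\mu)\Big[\log\frac{\tilde\beta}\mu-2+O\Big(\frac\mu{\tilde\beta}\Big)\Big]d\mu .$$
Equation (11) follows from Eq. (S15) and $F(\mu)\le C\langle\mu\rangle^{-2}$.

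*The function $R$.* Fix $a\ge1$ and split the integral (9) at $\kappa=a\tilde\gamma$. By Eq. (S12), the part beyond this point is $O(\tilde\gamma^2/a^2)$. In the remaining part we treat the trace and the determinant separately.

The integral of $\Gamma(s,s')$ over $s'$ at fixed $s-s'=t>0$ equals $(1-t)^3/6$. Thus
$$\operatorname{Tr}T_\kappa=\frac13\int_0^1(1-t)^3\,\frac{\sin^2\kappa t}{(\kappa t)^2}\,dt .$$
We integrate over $\kappa$ and separate $(1-t)^3$ into $1$ and $(1-t)^3-1$. The first term is evaluated by parts with Eq. (S16). For the second we use $\int_0^1[(1-t)^3-1]\,dt/t=-11/6$. As $\tilde\gamma\to\infty$, this gives
$$\int_0^{a\tilde\gamma}\operatorname{Tr}T_\kappa\,d\kappa=\frac\pi6\Big[\log(2a\tilde\gamma)+\gamma_E-\frac{17}6\Big]+o(1).\tag{S17}$$

For the determinant we use the moment argument familiar from Szegő's limit theorem. Put $\mathsf P=(\kappa/\pi)S_\kappa$ and $h(s)=s(1-s)$. Then $0\le\mathsf P\le I$ and $\operatorname{Tr}\mathsf P=\kappa/\pi$. Equation (S16) gives $\operatorname{Tr}(\mathsf P-\mathsf P^2)=o(\kappa)$ as $\kappa\to\infty$.

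The operators $(\kappa/\pi)S_\kappa^\Gamma-h\mathsf P$ and $[h,\mathsf P]$ have kernels bounded by $1/\pi$, and hence bounded Hilbert–Schmidt norms. Since $\|\mathsf P\|_2\le\kappa^{1/2}$, for each $j\ge1$ we obtain
$$\operatorname{Tr}\big[(\kappa/\pi)^2T_\kappa\big]^j=\operatorname{Tr}(h^j\mathsf P^{2j})+O(\kappa^{1/2})=\frac\kappa\pi\int_0^1h^j\,ds+o(\kappa).$$
The spectrum of $(\kappa/\pi)^2T_\kappa$ lies in $[0,1/4]$. Fix $y>0$ and approximate $t^{-1}\log(1+16\pi^2t/y^2)$ uniformly by polynomials on this interval. We find
$$\frac1{\tilde\gamma}\log\det(I+16\tilde\gamma^2T_{\tilde\gamma y})\ \xrightarrow[\tilde\gamma\to\infty]{}\ \frac y\pi\int_0^1\log\Big(1+\frac{16\pi^2h(s)}{y^2}\Big)ds .$$
The left side is at most $4\operatorname{Tr}T_\kappa^{1/2}\le4(\operatorname{Tr}S_\kappa\operatorname{Tr}S_\kappa^\Gamma)^{1/2}=4/\sqrt6$, where $\kappa=\tilde\gamma y$. We may therefore integrate over $0<y<a$ by dominated convergence. Using $\int_0^1h\,ds=1/6$ and $\int_0^1h\log h\,ds=-5/18$, we get
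$$\lim_{\tilde\gamma\to\infty}\frac1{\tilde\gamma^2}\int_0^{a\tilde\gamma}\log\det(I+16\tilde\gamma^2T_\kappa)\,d\kappa=\frac{4\pi}3\Big[\log\frac{a^2}{16\pi^2}+\frac83\Big]+O(a^{-2}).\tag{S18}$$
We multiply Eq. (S17) by 16 and subtract Eq. (S18). The terms with $\log a$ cancel. Letting $\tilde\gamma\to\infty$ and then $a\to\infty$ gives Eq. (12). ∎
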